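# Linking contrastive losses and Bregman divergences for density ratio estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Menon & Ong (2016) proved that the regret of a proper loss for discriminating between densities $p$ and $q$ is a Bregman divergence to the ratio $p/q$. Their theorem concerns independently labelled instances. It thus omits pairwise ranking and contrastive losses, which score a bag of instances with dependent labels. We extend the theorem to arbitrary label dependence, for every strictly proper loss that they consider. We then show that the regret of the InfoNCE loss lies between two multiples of an explicit Bregman divergence to $p/q$, minimised over the scale of the estimate. We determine both constants exactly, for every number of negatives and every atomless pair of distributions with the same null sets. No bounds on the true or estimated ratio are needed. As a consequence, we obtain a distribution-free guarantee for contrastively learned importance weights. The main tool is a leave-one-out Bregman inequality.

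## 1. Density ratio estimation from bags

Let $P$ and $Q$ be distributions with densities $p$ and $q$. Density ratio estimation (DRE) asks for an estimate $h$ of $r=p/q$. One approach labels draws from $P$ as positive and draws from $Q$ as negative, and then performs class-probability estimation (CPE). Proposition 3 of Menon & Ong (2016) justifies this: if labels are fair coin flips, the regret of a strictly proper loss is half a Bregman divergence between $r$ and $h$.

Many losses used for DRE are not of this form. A pairwise ranking loss asks which of two instances is the positive (Burges et al., 2005). The InfoNCE loss asks the same of one positive hidden among $k$ negatives (van den Oord et al., 2018). The labels in such a *bag* are dependent, and the loss does not split into a sum over instances.

In this paper, we extend the Bregman view of DRE to bags. For any joint law of the labels, the regret of a proper loss is a mixture of Bregman divergences to $r$ (Proposition 1); fair independent labels give back the theorem of Menon & Ong. Our main result (Proposition 6) shows that the InfoNCE regret $I_{1,k}$ satisfies
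$$\big(1-(1-\alpha_k)^k\big)\cdot R_k(h)\;\le\; I_{1,k}(h)\;\le\; R_k(h).$$
Here $R_k(h)$ is the Bregman divergence with weight $k/(z(z+k))$ from $r$ to the best multiple of $h$. The number $\alpha_k$ is the false positive rate of the likelihood ratio test whose false negative rate is $k\alpha_k$. For each atomless pair $(P,Q)$, both constants are optimal. We also show that large balanced bags recover the original identity (Proposition 7), and give a guarantee for covariate shift with an absolute constant (Proposition 9).

Several earlier works are closely related. The identity of Menon & Ong, which builds on Sugiyama et al. (2012), was extended to several classes and general base rates by Nock et al. (2016) and Yu et al. (2021). Zellinger (2025) proved a converse. Applied to a bag, such identities compare *vectors* of normalised scores; see Ryu et al. (2025) for a treatment of InfoNCE by proper losses. They leave open how far $h$ is from $r$. Ma & Collins (2018) studied the consistency and asymptotic efficiency of contrastive estimates. Ertekin & Rudin (2011) related the minimisers of pairwise and pointwise exponential losses.

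The closest quantitative result that we know is due to Oko et al. (2025). For $r$ and $h$ bounded away from $0$ and $\infty$, they bound a KL divergence by $1+C/k$ times the InfoNCE regret, where $C$ depends on the bounds. Without boundedness, no multiple of the regret controls that divergence (Remark 4). We are not aware of an earlier two-sided comparison that holds for all estimates, or of exact constants.

## 2. Background and notation

### 2.1. Bregman divergences to the density ratio

We assume that $P$ and $Q$ have the same null sets, so that $r=dP/dQ$ takes values in $(0,\infty)$. An *estimate* is any measurable $h\colon\mathcal X\to(0,\infty)$. Divergences may be infinite, and $0\cdot\infty=0$.

For differentiable convex $\phi$, let $B_\phi(z,v)=\phi(z)-\phi(v)-\phi'(v)(z-v)$. If the *weight* $w=\phi''$ is continuous, then
$$B_\phi(z,v)=\int_v^z (z-u)\,w(u)\,du. \tag{1}$$
We write
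$$D_\phi(h)\doteq\mathbb E_Q\big[B_\phi(r,h)\big],\qquad R_\phi(h)\doteq\inf_{c>0}D_\phi(c\cdot h).$$

### 2.2. Proper losses for independent labels

Let $\ell$ be a strictly proper composite loss whose negative Bayes risk $f$ is twice differentiable on $(0,1)$. The regret of an estimate $\hat\eta$ of a class-probability $\eta$ is $\mathbb E[B_f(\eta,\hat\eta)]$ (Reid & Williamson, 2010). We call $\phi(z)=(1+z)f(z/(1+z))$ the *generator* of $\ell$. Lemma 2 of Menon & Ong (2016) states that
$$(1+z)\cdot B_f\Big(\frac z{1+z},\frac v{1+v}\Big)=B_\phi(z,v). \tag{2}$$
Their Proposition 3 deduces that, with base rate $1/2$, the regret of $\hat\eta=h/(1+h)$ is $\frac12D_\phi(h)$.

For $\kappa>0$, we use the generator $z\log z-(z+\kappa)\log(z+\kappa)$. Its weight and divergence are
$$w_\kappa(z)=\frac{\kappa}{z(z+\kappa)},\qquad B_\kappa(z,v)=z\log\frac zv-(z+\kappa)\log\frac{z+\kappa}{v+\kappa}, \tag{3}$$
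and we write $D_\kappa$ and $R_\kappa$ accordingly. The logistic loss has the generator with $\kappa=1$. In general, $D_\kappa(h)$ is the excess of the risk $\mathbb E_P\log(1+\kappa/h)+\kappa\,\mathbb E_Q\log(1+h/\kappa)$ used in noise-contrastive estimation (Gutmann & Hyvärinen, 2012).

### 2.3. Bags and contrastive losses

A *design* is a distribution $\Pi$ on $\{\pm1\}^N$. To generate a bag, draw labels $\mathsf Y\sim\Pi$. Then draw the instances $\mathsf X_i$ independently, from $P$ if $\mathsf Y_i=1$ and from $Q$ otherwise. An estimate $h$ predicts the labels by
$$\Pi_h(y\mid x)\;\propto\;\Pi(y)\prod_{i:\,y_i=1}h(x_i). \tag{4}$$
By Bayes' rule, $\Pi_r$ is the true posterior. If the number of positives is fixed, then $\Pi_{ch}=\Pi_h$ for all $c>0$. In that case a loss can control $R_\phi$, but not $D_\phi$.

For the uniform design with $a$ positives and $b$ negatives, the *contrastive regret* is the excess log loss
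$$I_{a,b}(h)\doteq\mathbb E\big[\mathrm{KL}\big(\Pi_r(\cdot\mid\mathsf X)\,\|\,\Pi_h(\cdot\mid \mathsf X)\big)\big].$$
Put $z_i=r(\mathsf X_i)$ and $v_i=h(\mathsf X_i)$, and let $\sigma_a$ be the elementary symmetric polynomial of degree $a$. By symmetry,
$$I_{a,b}(h)=\mathbb E_{P^a\otimes Q^b}\Big[\sum_{i\le a}\log\frac{z_i}{v_i}-\log\frac{\sigma_a(z)}{\sigma_a(v)}\Big]. \tag{5}$$
The integrand is a log-likelihood ratio, so its negative part is integrable.

Write $|z|=\sum_iz_i$. Then $I_{1,k}$ is the excess of the InfoNCE risk $\mathbb E_{P\otimes Q^k}[-\log(v_1/|v|)]$, and $k=1$ gives the pairwise logistic loss. Define
$$g(x,y)\doteq x\log\frac xy,\qquad K(z,v)\doteq\sum_ig(z_i,v_i)-g(|z|,|v|)=|z|\cdot\mathrm{KL}\Big(\frac z{|z|}\,\Big\|\,\frac v{|v|}\Big).$$
A bag with one positive has density $|z|/(k+1)$ with respect to $Q^{k+1}$. Hence
$$I_{1,k}(h)=\frac1{k+1}\,\mathbb E_{Q^{k+1}}\big[K(z,v)\big],\qquad I_{1,0}(h)=0. \tag{6}$$

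## 3. Linking bag probabilities to density ratios

We begin with a general design and a general loss $\ell$, applied to one label of the bag. Suppose $0<\Pi(\mathsf Y_1=1)<1$, and let $\mathrm{reg}(h;\Pi,\ell)$ be the regret of the prediction $\Pi_h(\mathsf Y_1=1\mid\mathsf X)$. The other instances enter through
$$Z_h^{\pm}(x_2,\dots,x_N)\doteq\sum_{y:\,y_1=\pm1}\Pi(y)\prod_{i\ge2:\,y_i=1}h(x_i),\qquad \rho_h\doteq Z_h^+/Z_h^-.$$
For the generator $\phi$ of $\ell$ and $\rho>0$, let
$$\phi^{(\rho)}(z)\doteq\phi(\rho z),\qquad m(\rho)\doteq\inf_{z\ne v}\frac{B_\phi(\rho z,\rho v)}{B_\phi(z,v)}.$$

**Proposition 1.** *For any loss $\ell$ as in §2.2, any such design $\Pi$, and any estimate $h$,*
$$\mathrm{reg}(h;\Pi,\ell)=\mathbb E_{Q^{N-1}}\Big[Z_r^-\cdot D_{\phi^{(\rho_r)}}\Big(\frac{\rho_h}{\rho_r}\cdot h\Big)\Big]\;\ge\;\mathbb E_{Q^{N-1}}\big[Z_r^-\cdot m(\rho_r)\big]\cdot R_\phi(h).$$

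*Proof.* By Equation 4, the true odds of $\mathsf Y_1=1$ are $\rho_r\,r(x_1)$, and the predicted odds are $\rho_h\,h(x_1)$. The instances have joint density $Z_r^-\cdot(1+\rho_r\,r(x_1))$ with respect to $Q^N$. Equation 2 therefore gives
$$\mathrm{reg}(h;\Pi,\ell)=\mathbb E_{Q^N}\big[Z_r^-\cdot B_\phi\big(\rho_r\,r(\mathsf X_1),\,\rho_h\,h(\mathsf X_1)\big)\big].$$
None of $Z_r^-,\rho_r,\rho_h$ depends on $\mathsf X_1$, and $B_\phi(\rho z,\rho v)=B_{\phi^{(\rho)}}(z,v)$. Integrating over $\mathsf X_1$ proves the identity. The inequality holds because $D_{\phi^{(\rho)}}(ch)\ge m(\rho)R_\phi(h)$ for all $c,\rho>0$. □

**Remark 1.** For fair independent labels, $\rho_r=\rho_h=1$ and $\mathbb E[Z_r^-]=1/2$. The identity becomes $\mathrm{reg}=\frac12D_\phi(h)$, which is Proposition 3 of Menon & Ong.

The factor $1/2$ has a general meaning. Let
$$\mathrm{err}\doteq\mathbb E_{Q^{N-1}}\big[\min(Z_r^+,Z_r^-)\big].$$
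This is the least error probability for guessing $\mathsf Y_1$ from the *other* instances.

**Lemma 2.** *Suppose $w=\phi''$ is continuous and positive. The following are equivalent:*

*(a) both partial losses of $\ell$ are convex functions of the predicted log-odds;*

*(b) $m(\rho)\ge\min(1,\rho)$ for all $\rho>0$;*

*(c) $\mathrm{reg}(h;\Pi,\ell)\ge\mathrm{err}\cdot R_\phi(h)$ for all $\Pi,P,Q,h$.*

*Proof.* Equation 1, together with the limit $v\to z$, shows that $m(\rho)=\inf_z\rho^2w(\rho z)/w(z)$. At predicted odds $v$, the partial losses are $-\phi'(v)$ and $v\phi'(v)-\phi(v)$. Their derivatives in $\log v$ are $-vw(v)$ and $v^2w(v)$. The first is nondecreasing exactly when (b) holds for $\rho\le1$, and the second exactly when (b) holds for $\rho\ge1$. So (a) and (b) are equivalent. By Proposition 1, (b) implies (c).

Now assume (c), and fix $z,v,\rho>0$. Take $N=1$ with $\Pi(\mathsf Y_1=1)=\rho/(1+\rho)$. On $\mathcal X=\{1,2\}$, for small $s>0$, put
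$$Q(1)=s,\quad r(1)=z,\quad h(1)=v,\quad h(2)=r(2)=\frac{1-sz}{1-s}.$$
Then (c) reads $s\,B_\phi(\rho z,\rho v)\ge\min(1,\rho)\,R_\phi(h)$. For $c$ outside any fixed neighbourhood of $1$, the second point contributes at least a positive constant to $D_\phi(ch)$ when $s$ is small. Thus $R_\phi(h)/s\to B_\phi(z,v)$ as $s\to0$, and (b) follows. □

Table 1 evaluates Proposition 1 for pairwise ranking, where $Z_r^+=1/2$ and $Z_r^-=r(x_2)/2$. In each case, the pairwise loss controls the same divergence as its pointwise version, up to the scale of $h$.

| Loss | $w(z)$, up to a constant | $m(\rho)$ | Constant for pairs |
|---|---|---|---|
| Logistic | $1/(z(1+z))$ | $\min(1,\rho)$ | $\frac12\int\min(p,q)$ |
| Exponential | $z^{-3/2}$ | $\sqrt\rho$ | $\frac12\int\sqrt{pq}$ |
| Square | $(1+z)^{-3}$ | $\min(\rho^2,1/\rho)$ | $\frac12\int\min(p^2/q,\,q^2/p)$ |
| KLIEP | $1/z$ | $\rho$ | $\frac12$ |
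| LSIF | $1$ | $\rho^2$ | $\frac12\int q^2/p$ |

*Table 1: The multiplier of $R_\phi(h)$ in Proposition 1, for one positive and one negative.*

## 4. A Bregman view of contrastive losses

The contrastive regret scores all labels of a bag jointly. We now compare it with $R_\kappa$ in both directions.

### 4.1. A leave-one-out Bregman inequality

The following inequality relates a bag to the bags obtained by deleting one instance. We write $z_{-i}$ for $z$ without its $i$th coordinate.

**Lemma 3.** *Let $k\ge1$, $\kappa>0$ and $z,v\in(0,\infty)^{k+1}$. Suppose $t\in[0,1]^{k+1}$ satisfies $\kappa t_j\le(1-t_i)z_j$ for all $i\ne j$. Put $\bar t_i=|t_{-i}|/k$ and $c_i=|z_{-i}|/|v_{-i}|$. Then*
$$K(z,v)\;\ge\;\sum_{i=1}^{k+1}\Big[\bar t_i\cdot B_\kappa(z_i,c_iv_i)+\frac{1-t_i}{k}\cdot K(z_{-i},v_{-i})\Big].$$

*Proof.* For any $u\in\mathbb R^{k+1}$,
$$\sum_iu_i=\sum_i\Big[\bar t_i\,u_i+\frac{1-t_i}k\sum_{j\ne i}u_j\Big], \tag{7}$$
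since the coefficient of $u_j$ on the right is $\bar t_j+(1-\bar t_j)$.

Let $n_i=(1-t_i)|z_{-i}|/k$. Summing the hypothesis over $j\ne i$ gives $n_i\ge\kappa\bar t_i$. Applying Equation 7 to $z$ and to $v$ yields
$$(|z|,|v|)=\sum_i\Big[\bar t_i\cdot\Big(z_i+\kappa,\;v_i+\frac\kappa{c_i}\Big)+(n_i-\kappa\bar t_i)\cdot\Big(1,\frac1{c_i}\Big)\Big],$$
where all coefficients are nonnegative. The function $g$ is convex and positively homogeneous, hence subadditive. So
$$g(|z|,|v|)\le\sum_i\Big[\bar t_i\Big(g\Big(z_i+\kappa,v_i+\frac\kappa{c_i}\Big)-\kappa\log c_i\Big)+n_i\log c_i\Big].$$
By Equation 3,
$$g(z_i+\kappa,v_i+\kappa/c_i)-\kappa\log c_i=g(z_i,v_i)-B_\kappa(z_i,c_iv_i).$$
Also $n_i\log c_i=\frac{1-t_i}k\,g(|z_{-i}|,|v_{-i}|)$. Therefore
$$g(|z|,|v|)\le\sum_i\Big[\bar t_i\big(g(z_i,v_i)-B_\kappa(z_i,c_iv_i)\big)+\frac{1-t_i}k\,g(|z_{-i}|,|v_{-i}|)\Big].$$
Subtracting this from Equation 7 with $u_i=g(z_i,v_i)$ proves the claim. □

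**Remark 2.** Neither $\bar t_i$ nor $c_i$ depends on coordinate $i$. Averaging over that coordinate will thus produce a Bregman divergence from $r$ to a multiple of $h$.

### 4.2. An upper bound and a family of extreme estimates

The upper bound holds for any numbers of positives and negatives. The auxiliary measures in its proof come from the profile likelihood for case-control sampling (Prentice & Pyke, 1979).

**Lemma 4.** *For all integers $a,b\ge1$ and any estimate $h$, we have $I_{a,b}(h)\le a\cdot R_{b/a}(h)$.*

*Proof.* Put $\kappa=b/a$. Since $I_{a,b}$ ignores the scale of $h$, it suffices to show that $I_{a,b}(h)\le aD_\kappa(h)$.

Let $\theta=(r+\kappa)/(h+\kappa)$, and define measures by $dP'=h\theta\,dQ$ and $dQ'=\theta\,dQ$. Then $P'+\kappa Q'=P+\kappa Q$, so $aP'(\mathcal X)+bQ'(\mathcal X)=a+b$. By the AM–GM inequality, $\mu'=(P')^a\otimes(Q')^b$ has mass at most $1$. With $\mu=P^a\otimes Q^b$, Equation 3 gives
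$$aD_\kappa(h)=a\,\mathbb E_P\log\frac{dP}{dP'}+b\,\mathbb E_Q\log\frac{dQ}{dQ'}=\mathbb E_\mu\log\frac{d\mu}{d\mu'}.$$
The negative parts of these logarithms are integrable because $P'$ and $Q'$ are finite.

Now $\log(d\mu/d\mu')$ is the integrand of Equation 5 plus the symmetric function
$$G=\log\frac{\sigma_a(z)}{\sigma_a(v)\prod_i\theta(\mathsf X_i)}.$$
To integrate a symmetric function under $\mu$, we may replace its density $\prod_{i\le a}z_i$ by $\sigma_a(z)/\binom{a+b}a$. Thus
$$\mathbb E_\mu[e^{-G}]=\binom{a+b}a^{-1}\,\mathbb E_{Q^{a+b}}\Big[\sigma_a(v)\prod_i\theta(\mathsf X_i)\Big]=\mu'(\mathcal X^{a+b})\le1.$$
Since $G\ge1-e^{-G}$, we have $\mathbb E_\mu[G]\ge0$, and the result follows. □

Our extreme estimates are correct except for one large jump.

**Lemma 5.** *Let $0<Q(A)<1$ and $h_L=r\cdot\exp(L\cdot\mathbf 1_A)$. Let $\mathsf U\sim\mathrm{Bin}(a,P(A^c))$ and $\mathsf V\sim\mathrm{Bin}(b,Q(A))$ be independent. As $L\to\infty$,*
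$$\frac{I_{a,b}(h_L)}L\to\mathbb E[\min(\mathsf U,\mathsf V)],\qquad \frac{R_\kappa(h_L)}L\to\min\big(P(A^c),\,\kappa Q(A)\big).$$

*Proof.* In Equation 5, let $\mathsf U$ count the positives outside $A$, and $\mathsf V$ the negatives inside $A$. The sum in the integrand equals $-L(a-\mathsf U)$. The quantity $L^{-1}\log(\sigma_a(v)/\sigma_a(z))$ lies in $[0,a]$ and tends to $\min(a,\,a-\mathsf U+\mathsf V)$. Bounded convergence gives the first limit.

For the second, write $\delta_\pm=\max(\pm\delta,0)$. By Equation 3,
$$B_\kappa(z,ze^\delta)=(z+\kappa)\log\frac{ze^\delta+\kappa}{z+\kappa}-z\delta\;\le\;\kappa\delta_++z\delta_-.$$
The choices $c=1$ and $c=e^{-L}$ now show that $R_\kappa(h_L)\le L\min(\kappa Q(A),P(A^c))$.

For $z\in[1/M,M]$, the same formula gives $B_\kappa(z,ze^\delta)\ge\kappa\delta_++z\delta_--C$, where $C$ depends only on $M$ and $\kappa$. Let $E=\{1/M\le r\le M\}$. For any $s\in\mathbb R$, discarding the nonnegative contribution of $E^c$ gives
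$$\begin{aligned}D_\kappa(e^{-s}h_L)&\ge\kappa Q(A\cap E)\,(L-s)_++P(A^c\cap E)\,s_+-C\\&\ge L\cdot\min\big(\kappa Q(A\cap E),P(A^c\cap E)\big)-C.\end{aligned}$$
Take the infimum over $s$, divide by $L$, and let $L\to\infty$ and then $M\to\infty$. □

### 4.3. InfoNCE minimises a Bregman divergence to $r$

Define
$$\alpha_\kappa\doteq\max_{\pi\in[0,1]}\ \mathbb E_Q\big[\min(\pi r/\kappa,\;1-\pi)\big]\in(0,1). \tag{8}$$
The proof below identifies this number with the false positive rate described in §1.

**Proposition 6.** *For any $P,Q$, integer $k\ge1$, real $\kappa>0$, and estimate $h$,*
$$\big(1-(1-\alpha_\kappa)^k\big)\cdot R_\kappa(h)\;\le\;I_{1,k}(h)\;\le\;\max(1,k/\kappa)\cdot R_\kappa(h).$$
*If $Q$ is atomless, the two constants are exactly the infimum and the supremum of $I_{1,k}(h)/R_\kappa(h)$ over all $h$ with $0<R_\kappa(h)<\infty$.*

*Proof.* **Lower bound.** Let $\pi$ attain the maximum in Equation 8. Draw $\mathsf X_1,\dots,\mathsf X_{k+1}$ independently from $Q$, and put $t_i=\min(\pi z_i/\kappa,1-\pi)$. Then $\mathbb E[t_i]=\alpha_\kappa$. Moreover $\kappa t_j\le\pi z_j\le(1-t_i)z_j$, so Lemma 3 applies. All of its terms are nonnegative, and we take their expectations one at a time.

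The pair $(\bar t_i,c_i)$ is independent of $\mathsf X_i$, so
$$\mathbb E\big[\bar t_i\,B_\kappa(z_i,c_iv_i)\big]=\mathbb E\big[\bar t_i\,D_\kappa(c_ih)\big]\ge\alpha_\kappa R_\kappa(h).$$
Likewise, $t_i$ is independent of $(z_{-i},v_{-i})$, so Equation 6 gives
$$\mathbb E\Big[\frac{1-t_i}k\,K(z_{-i},v_{-i})\Big]=(1-\alpha_\kappa)\,I_{1,k-1}(h).$$
Summing over $i$ and dividing by $k+1$, we obtain
$$I_{1,k}(h)\ge\alpha_\kappa R_\kappa(h)+(1-\alpha_\kappa)\,I_{1,k-1}(h). \tag{9}$$
The bound follows by induction from $I_{1,0}=0$.

**Upper bound.** Lemma 4 gives $I_{1,k}\le R_k$. Since $w_k\le\max(1,k/\kappa)\,w_\kappa$, Equation 1 gives $R_k\le\max(1,k/\kappa)\,R_\kappa$.

**Optimality.** Suppose $Q$ is atomless. For each $s\in(0,1)$, there are $\tau>0$ and a set $A_s$ with $Q(A_s)=s$, such that $r\ge\tau$ on $A_s$ and $r\le\tau$ off $A_s$. Put $\beta(s)=P(A_s^c)$. This is the integral over $(0,1-s)$ of the quantile function of $r$ under $Q$. It therefore decreases continuously from $1$ to $0$. Lemma 5 with $A=A_s$ gives
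$$\lim_{L\to\infty}\frac{I_{1,k}(h_L)}{R_\kappa(h_L)}=\frac{\beta(s)\cdot\big(1-(1-s)^k\big)}{\min(\beta(s),\kappa s)}. \tag{10}$$
The right side tends to $k/\kappa$ as $s\to0$, and to $1$ as $s\to1$. So the upper constant is optimal.

Next choose $s$ with $\beta(s)=\kappa s$. For every $\pi\in[0,1]$,
$$\mathbb E_Q[\min(\pi r/\kappa,1-\pi)]\le\frac\pi\kappa P(A_s^c)+(1-\pi)Q(A_s)=s,$$
with equality at $\pi=\kappa/(\kappa+\tau)$. Hence $s=\alpha_\kappa$, and the limit in Equation 10 equals $1-(1-\alpha_\kappa)^k$. □

**Remark 3.** For $k=\kappa=1$, the lower constant is the equal error rate $\alpha_1$ of the likelihood ratio test. The constant in Table 1 corresponds to fixing $\pi=1/2$ in Equation 8. For general $k$, Equation 9 has the same form as the recursion in the greedy analysis of Nemhauser et al. (1978).

**Remark 4.** One cannot replace $R_\kappa(h)$ by $\mathrm{KL}(P\|P_h)$, where $dP_h\propto h\,dQ$. For the estimates of Lemma 5,
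$$\mathrm{KL}(P\|P_{h_L})=\log\big(P(A)e^L+P(A^c)\big)-L\,P(A)\sim L\,P(A^c).$$
The ratio of $I_{1,k}(h_L)$ to this quantity tends to $1-(1-Q(A))^k$. For atomless $Q$, this can be made arbitrarily small. A KL bound such as that of Oko et al. (2025) must therefore restrict the estimates.

**Remark 5.** In representation learning, $P$ and $h$ depend on a context, such as the image paired with a caption. Proposition 6 applies to each context separately and can then be averaged. The constant $\alpha_\kappa$ and the best scale $c$ may both depend on the context.

### 4.4. Large bags recover the identity

As balanced bags grow, the contrastive regret per instance approaches the value $\frac12R_1(h)$ given by the identity of Menon & Ong at the best scale. The relative error is uniform over all estimates. Define the *overlap*
$$\omega_k\doteq\mathbb E_Q[\min(r,k)]\in(0,1].$$

**Proposition 7.** *For any $n\ge1$ and any estimate $h$,*
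$$\Big(1-\sqrt{\frac2{n\omega_1}}\Big)\cdot\frac12R_1(h)\;\le\;\frac{I_{n,n}(h)}{2n}\;\le\;\frac12R_1(h).$$

*Proof.* The upper bound is Lemma 4. For the lower bound, apply the chain rule for KL divergence to the labels in the order $\mathsf Y_{2n},\dots,\mathsf Y_1$.

Given $\mathsf Y_{j+1},\dots,\mathsf Y_{2n}$, the first $j$ instances form a bag with a uniform design. Conditioning Equation 4 on these labels gives Equation 4 for the smaller bag. By Lemma 2 for the logistic loss, the term of the chain rule belonging to $\mathsf Y_j$ is at least $\mathrm{err}_j\cdot R_1(h)$. Here $\mathrm{err}_j$ is the least error probability for guessing $\mathsf Y_j$ from $\mathsf X_1,\dots,\mathsf X_{j-1}$ and $\mathsf Y_{j+1},\dots,\mathsf Y_{2n}$. When the revealed labels determine $\mathsf Y_j$, the contribution to both sides is zero.

To bound $\mathrm{err}_j$, we use a decomposition familiar from privacy amplification by shuffling (Balle et al., 2019). Generate each instance by tossing an independent coin with heads probability $\omega_1$. On heads, draw from the density $\min(p,q)/\omega_1$, whatever the label. On tails, draw from the normalised remainder of $p$ or $q$, according to the label.

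Reveal the coins for $i<j$, and the labels of those instances whose coin shows tails. This can only reduce the error. The unknown labels are indexed by $J=\{j\}\cup\{i<j:\text{coin }i\text{ shows heads}\}$. They are conditionally exchangeable, and their sum $S$ is known. The conditional error is thus $\frac12-\frac{|S|}{2\,\#J}$.

The set $J$ is independent of the labels, which have mean zero and are negatively correlated. Hence $\mathbb E[S^2\mid J]\le\#J$. Also, $\#J-1\sim\mathrm{Bin}(j-1,\omega_1)$, so $\mathbb E[1/\#J]\le1/(j\omega_1)$. By Jensen's inequality,
$$\mathrm{err}_j\ge\frac12-\frac1{2\sqrt{j\omega_1}},\qquad\text{and so}\qquad\sum_{j=1}^{2n}\mathrm{err}_j\ge n-\sqrt{2n/\omega_1}.$$
Dividing by $2n$ completes the proof. □

**Remark 6.** The order $n^{-1/2}$ is optimal for every atomless $Q$. Take $A$ with $Q(A)=P(A^c)=\alpha_1$. By Lemma 5, $I_{n,n}(h_L)/(nR_1(h_L))$ tends to $1-\mathbb E|\mathsf U-\mathsf V|/(2n\alpha_1)$. By the central limit theorem, $\mathbb E|\mathsf U-\mathsf V|$ has order $\sqrt n$.

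## 5. Choosing the number of negatives

Proposition 6 with $\kappa=k$ assigns InfoNCE the density ratio weight
$$w_k(z)=\frac1{z\cdot(1+z/k)}.$$
For $z\le k$, this is within a factor of two of the KLIEP weight $1/z$. For $z>k$, it decays like $k/z^2$. The number of negatives thus sets the range of ratios that the loss emphasises. It also sets the constant $\gamma_k\doteq1-(1-\alpha_k)^k$.

**Lemma 8.** *For any $P,Q$ and $k\ge1$, we have $0.39\,\omega_k\le\gamma_k\le\omega_k$. Further, $\gamma_k\to1-1/e$ as $k\to\infty$.*

*Proof.* We have $k\alpha_k=\max_\pi\mathbb E_Q[\min(\pi r,(1-\pi)k)]$. This is at most $\omega_k$, and taking $\pi=1/2$ shows that it is at least $\omega_k/2$. Since $1-e^{-k\alpha_k}\le\gamma_k\le k\alpha_k$, concavity gives
$$(1-e^{-1/2})\,\omega_k\le1-e^{-\omega_k/2}\le\gamma_k\le\omega_k.$$
For each $\pi<1$, monotone convergence gives $\liminf_k k\alpha_k\ge\pi$. As $k\alpha_k\le1$, we get $k\alpha_k\to1$, which yields the limit. □

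Since $\omega_k=\mathbb E_P[\min(1,k/r)]$, the constant is bounded away from zero once $k$ reaches the median of $r$ under $P$.

These bounds also apply to misspecified models. If $\hat h$ minimises the InfoNCE risk over any class $\mathcal H$, then Proposition 6 gives
$$R_k(\hat h)\le\gamma_k^{-1}\cdot\inf_{h\in\mathcal H}R_k(h).$$
For every $P$ and $Q$, the factor tends to $e/(e-1)\approx1.58$.

## 6. An application to covariate shift

Covariate shift adaptation replaces an expectation under a test distribution $P$ by a weighted expectation under a training distribution $Q$. Adil & Błasiok (2025) analyse truncated weights obtained from a pointwise classifier. For contrastive weights, one might expect the guarantee to contain the factor $1/\gamma_k$. In fact, this factor cancels.

**Proposition 9.** *For any $P,Q$, any $k\ge1$ and any estimate $h$,*
$$\inf_{c>0}\ \mathbb E_Q\big|\min(r,k)-\min(ch,k)\big|\;\le\;5\sqrt{I_{1,k}(h)}.$$
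*Consequently, with the supremum taken over measurable $F\colon\mathcal X\to[-1,1]$,*
$$\inf_{c>0}\ \sup_F\ \big|\mathbb E_P[F]-\mathbb E_Q[\min(ch,k)\cdot F]\big|\;\le\;5\sqrt{I_{1,k}(h)}+\mathbb E_Q[(r-k)_+].$$

*Proof.* For $z,v>0$, put $x=\min(z,k)$ and $y=\min(v,k)$. In Equation 1, keep only the $u$ between $x$ and $y$. For such $u$, we have $|z-u|\ge|x-u|$ and $w_k(u)\ge1/(2\max(x,y))$. Hence
$$B_k(z,v)\ge\frac{(x-y)^2}{4\max(x,y)}.$$
Take $z=r(\mathsf X)$ and $v=ch(\mathsf X)$, and let $T(c)=\mathbb E_Q|x-y|$. Then $\mathbb E_Q[\max(x,y)]\le\omega_k+T(c)$. The Cauchy–Schwarz inequality gives
$$\frac{T(c)^2}{\omega_k+T(c)}\le4D_k(ch).$$
The left side increases with $T(c)$. So $T=\inf_cT(c)$ satisfies $T^2\le4(\omega_k+T)R_k(h)$. Letting $c\to0$ shows that $T\le\omega_k$. By Lemma 8 and Proposition 6,
$$T^2\le8\,\omega_kR_k(h)\le\frac8{0.39}\,\gamma_kR_k(h)\le25\,I_{1,k}(h).$$
The second claim follows from $r=\min(r,k)+(r-k)_+$. □

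## 7. Conclusion

The link between proper losses and Bregman divergences to the density ratio extends to dependent labels. For InfoNCE, the link holds in both directions, and the exact lower constant is determined by one point of the optimal ROC curve.

Our results concern population regrets, and two questions remain open at that level. First, for general proper losses, our comparison with a single divergence is one-sided. Second, for bags with several positives, we have not found the exact lower constant. Lemma 5 suggests that the best constant in $I_{a,b}\ge C\cdot R_\kappa$ is $\mathbb E[\min(\mathsf U,\mathsf V)]/(\kappa\alpha_\kappa)$, with $\mathsf U\sim\mathrm{Bin}(a,\kappa\alpha_\kappa)$ and $\mathsf V\sim\mathrm{Bin}(b,\alpha_\kappa)$. Proposition 6 proves this for $a=1$.
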